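# Parameterized Hardness of Fitting $N$ Samples with $N^{1-\varepsilon}$ Neurons in One Hidden Layer When Only a Few Are Needed

Claude

*Autonomous unpublished manuscript*

**Abstract**—A single-hidden layer feedforward network (SLFN) with $N$ hidden neurons can learn $N$ distinct samples, but particular samples may need only a few neurons. This paper proves that, under a standard worst-case assumption, no efficient algorithm can always exploit this. Fix $\varepsilon>0$ and a piecewise Pfaffian activation function satisfying a mild condition at infinity, such as the signum, ramp, ReLU, logistic, tanh or GELU function. For samples with targets in $\{0,1\}$, consider two cases. In the first, $K$ hidden neurons fit the samples to any accuracy, and exactly if the activation is piecewise polynomial. In the second, every SLFN with a linear output and at most $N^{1-\varepsilon}$ hidden neurons has mean squared error above $1/4-\varepsilon$, whatever its weights. (The constant $1/2$ has error $1/4$.) Distinguishing the two cases is W[1]-hard in the parameter $K$ under randomized reductions, so $K$ may grow arbitrarily slowly with $N$. For $K=N^{O(1/\log\log N)}$ it is NP-hard under randomized reductions. The hard inputs are integer vectors with polynomially many digits.

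**Index Terms**—Activation functions, computational complexity, feedforward networks, hidden neurons, optimum network construction.

## I. INTRODUCTION

The number of hidden neurons is among the first things to be decided when a neural network is fitted to data. Research on this number has followed two lines: how many neurons suffice, and whether a network of that size can be found efficiently.

On the first line, Huang and Babri [1] constructed an SLFN with $N$ hidden neurons that learns any $N$ distinct samples, for every bounded nonlinear activation function with a limit at one infinity. Sontag [2] showed that about $N/2$ neurons suffice for suitable sigmoids. Madden and Thrampoulidis [3] showed that about $2N/n$ suffice for generic inputs in $\mathbf R^n$. None of these bounds uses any structure in the targets. Huang and Babri observed that samples related to the activation function may need far fewer neurons, and they raised the problem of *optimum network construction*.

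On the second line, training a network of a prescribed small size is NP-hard for threshold [4], sigmoidal [5], [6] and ReLU neurons [7]. Exact neuron minimization is NP-hard for two hidden ReLU layers [8]. Less has been published on algorithms that may use many more neurons than necessary. Khot and Saket [9] proved that an intersection of two halfspaces is hard to learn with any constant number of halfspaces. Alekhnovich *et al.* [10] and Chalermsook *et al.* [11] obtained a gap of $N^\varepsilon$ against $N^{1-\varepsilon}$ for DNF formulas and intersections of halfspaces, where units cannot cancel one another. Networks with a slowly growing number of neurons are hard to learn with any kind of hypothesis under average-case or cryptographic assumptions [12], [13]. There are barriers to basing such results on worst-case complexity [14].

In this paper we show that worst-case complexity is enough when the hypothesis is an SLFN. Assume that the $k$-clique problem has no randomized fixed-parameter algorithm. Then for the standard activation functions no polynomial-time algorithm can always do appreciably better than a constant output with $N^{1-\varepsilon}$ hidden neurons, *even if $\log\log N$ neurons, or any computable unbounded number, fit the samples to any accuracy*. No bound is placed on the weights. Thus the exponent of $N$ in the construction of [1] cannot be lowered efficiently, even for samples with very small networks.

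The proof builds on several earlier ideas. Signed tables with consistent marginals come from the hardness of lattice problems [15], [16], and linear encodings of cliques were used by Lin [17]. Random combinations of equations were used in [18], and close pairs of oppositely labeled points go back to Megiddo [19]. We also use the classical annihilation of sums of ridge functions [20] and the counting method of Karpinski and Macintyre [21]. The main new steps are Lemma 2.4, which gives a polynomial gap in the sparsity of signed tables, and Lemma 2.2, which controls cancellation among neurons with unrestricted weights.

## II. PRELIMINARIES

### A. Optimum Network Construction Problem

An SLFN with $R$ hidden neurons and activation function $g$ computes

$$f(\mathbf x)=\sum_{i=1}^R\beta_i\,g(\mathbf w_i\cdot\mathbf x+b_i),\qquad \mathbf x\in\mathbf R^n. \tag{1}$$

It has $W=R(n+2)$ arbitrary real parameters. Its *error* on $N$ samples $(\mathbf x_j,t_j)$ is $\frac1N\sum_j(f(\mathbf x_j)-t_j)^2$. We say that $K$ neurons *can learn* the samples if SLFN's with $K$ hidden neurons attain arbitrarily small error. Our samples have integer inputs, written in binary, and targets in $\{0,1\}$.

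The *clique hypothesis* states that no randomized algorithm decides whether a graph with $\nu$ vertices has a $k$-clique in time $\Phi(k)\nu^{O(1)}$, for any computable $\Phi$. This is the randomized form of $\mathrm{FPT}\ne\mathrm W[1]$. It follows from the randomized exponential time hypothesis [22].

### B. Admissible Activation Functions

Analytic functions $\varphi_1,\dots,\varphi_\rho$ on a Euclidean space form a *Pfaffian chain* of length $\rho$ and degree $\alpha$ if each first partial derivative of $\varphi_l$ is a polynomial of degree at most $\alpha$ in the coordinates and $\varphi_1,\dots,\varphi_l$. Write $\Delta g(x)=g(x+1)-g(x)$. We call $g$ *admissible* if the following two conditions hold.

**(A1)** There are a Pfaffian chain on $\mathbf R$ and a partition of $\mathbf R$ into finitely many intervals, single points allowed, with the following property. On each interval, $g$ is a quotient of two polynomials in $x$ and the chain, with positive denominator.

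**(A2)** For some $d$, the function $\Delta^d g$ is not identically zero and tends to zero at both infinities.

The logistic, tanh, arctan, error and Gaussian functions are admissible with $d=1$. Softplus, SiLU, GELU and ELU are admissible with $d=2$.

Every nonpolynomial function with finitely many polynomial pieces is also admissible. For large $d$ its difference $\Delta^dg$ has bounded support. This difference is not identically zero, since otherwise $g$ would agree everywhere with its rightmost piece. This covers the signum, ramp and ReLU functions.

### C. Table Systems

A *table system* of *width* $h$ consists of:

1. real unknowns, one called $u_0$ and the others called *entries*, with the entries partitioned into *tables*;
2. homogeneous linear equations with coefficients in $\{0,\pm1\}$, including for each table the equation that its entries sum to $u_0$;
3. a nonempty list of *tests*, each of which is a set of at most $h$ tables.

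Its *size* $L$ is a given upper bound on $h$ and on the numbers of entries, equations and tests. A *solution* is a real vector that satisfies the equations and has $u_0\neq0$.

The system is *Boolean* if it has a solution with values in $\{0,1\}$. Such a solution has exactly one nonzero entry in each table. The system is *$s$-dense* if, for every solution, the fraction of tests whose tables together have fewer than $s^2$ nonzero entries is at most $1/s$.

Given a map on the indices of a table, the *image* of the table assigns to each value the sum of the entries mapped to it.

### D. Necessary Lemmas

**Lemma 2.1:** If $g$ satisfies (A1), there is a constant $C_g$ such that the following hold.

a) For any one-input SLFN $f$ with $R$ neurons and any constant $c$, the line splits into at most $2^{C_gR^2}$ intervals on each of which $f-c$ has constant sign.

b) Fix $M\ge1$ inequalities, each of the form $\sum_{l=1}^Ua_lf(\mathbf x_l)\ge c$ with its own points and coefficients. As $f$ ranges over (1), they have at most $2^{C_g(URW)^2}M^{2W}$ patterns of truth values.

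*Proof:* We use two published bounds.

- Khovanskii's bound [23, Cor. 3.3]. Consider polynomials of degree at most $\gamma$ in the coordinates of $\mathbf R^W$ and a chain of length $\rho$ and degree $\alpha$. Their common zero set has at most $2^{\rho^2+1}(2W(\alpha+\gamma))^{W+\rho}$ connected components.
- The bound of [24, Th. 7.6]. Let $\Psi_1,\dots,\Psi_M$ be smooth on $\mathbf R^W$. Suppose that every set defined by at most $W$ equations $\Psi_i=\text{const}$ has at most $B$ components. Then the inequalities $\Psi_i\ge0$ have at most $B(M+1)^W$ truth patterns.

Let $Z$ be the number of endpoints in (A1).

For a), cut the line at the at most $ZR$ points where a nonconstant argument $w_ix+b_i$ meets an endpoint. Between the cuts, clearing denominators shows that $f-c$ has the sign of a polynomial of degree $O(R)$ in $x$ and a chain of length $O(R)$. Its zero set has $2^{O(R^2)}$ components.

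For b), first fix the interval of (A1) containing each argument $\mathbf w_i\cdot\mathbf x_l+b_i$. For one neuron this is determined by a face of an arrangement of at most $ZUM$ hyperplanes in $\mathbf R^{n+1}$. Hence there are at most $(2ZUM+1)^W$ choices in all.

For a fixed choice, each inequality becomes $\Psi\ge0$, where $\Psi$ is a polynomial of degree $O(UR)$ in the parameters and a chain of length $O(UR)$ on $\mathbf R^W$. Any $W$ such functions share a chain of length $O(URW)$ and bounded degree. The second bound therefore applies with $B=2^{O((URW)^2)}$. Multiplying the two counts proves b). $\square$

**Lemma 2.2:** Let $m,R\ge1$ be integers, let $0<\lambda\le1$, and let $Q\ge2m^2R^2(4R/\lambda)^R$ be an integer. Let

$$F(\tau,j)=\sum_{i=1}^Rf_i(\tau+\kappa_ij),\qquad |\kappa_i|\le\kappa:=\frac1{24m^2(4Q)^{R+1}}, \tag{2}$$

where the $f_i$ are measurable. Let $I$ be an interval of length one, and let $J$ be a set of at least $\lambda Q$ consecutive integers in $(Q,2Q]$. If $|F|\le m$ on $I\times J$, then for some $\tau\in I$

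$$\sum_{l=0}^{m-1}\big(F(\tau,2l+1)-F(\tau,2l)\big)<1. \tag{3}$$

In words, a sum of ridge functions that is bounded on one strip cannot oscillate quickly nearby in a direction to which none of its terms is tuned. The individual terms may be arbitrarily large.

*Proof:* Define commuting operators by $XF(\tau,j)=F(\tau,j-1)$ and $Z_iF(\tau,j)=F(\tau-\kappa_i,j)$. The operator $X-Z_i$ annihilates the $i$th term of (2), so $\prod_{i=1}^R(X-Z_i)F=0$. Newton's interpolation formula for $X^p$ at the nodes $Z_i$ then gives

$$X^pF=\sum_{l=0}^{R-1}\sigma_{p-l}(Z_1,\dots,Z_{l+1})\prod_{i=1}^l(X-Z_i)\,F. \tag{4}$$

Here $\sigma_{p-l}$ is the sum of all $\binom pl$ monomials of degree $p-l$ in its arguments, and is zero if $p<l$.

Let $j_1=\max J$ and $0\le p\le j_1$, and note that $|J|\ge R$. By (4), $F(\tau,j_1-p)$ is a signed sum of at most $\sum_{l<R}\binom pl2^l\le(4Q)^R$ terms $F(\tau-\delta,j)$, with $j\in J$ and $|\delta|\le2Q\kappa<1/3$.

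Let $\bar F(j)$ be the mean of $F(\cdot,j)$ over the middle third of $I$. Removing the shift $\delta$ changes the mean of a term by at most $6m|\delta|\le12mQ\kappa$. Removing all shifts amounts to setting $Z_i=1$ in (4). The mean then becomes $\sum_{l<R}\binom pl\big((X-1)^l\bar F\big)(j_1)$, which is a polynomial in $p$. Hence some polynomial $\pi$ of degree less than $R$ satisfies

$$|\bar F(j)-\pi(j)|\le12mQ\kappa(4Q)^R=\frac1{8m},\qquad j=0,\dots,j_1. \tag{5}$$

In particular, $|\pi|\le2m$ on $J$. Choose $R$ nodes in $J$ with spacing $\lfloor|J|/R\rfloor\ge\lambda Q/(2R)$. On $[0,2Q]$, each Lagrange basis polynomial for these nodes has derivative at most $R(4R/\lambda)^{R-1}/(2Q)$ in absolute value. Therefore

$$|\pi'|\le mR^2(4R/\lambda)^R/Q\le1/(2m)\quad\text{on }[0,2Q].$$

With (5), this shows that the mean of the left side of (3) is at most $m/(2m)+2m/(8m)=3/4$. $\square$

**Lemma 2.3:** Let $\omega_1,\dots,\omega_S$ be independent random elements of pairwise disjoint finite sets, and let $D$ be a positive integer. Let $\mathcal A$ be a family of sets with $\Pr(\omega_a\in A)\le1/D$ for all $a$ and all $A\in\mathcal A$. Suppose that $\mathcal A$ has at most $\Pi$ different intersections with any set of at most $SD$ elements. Then the probability that some $A\in\mathcal A$ contains at least $\rho$ of the $\omega_a$ is at most $2\Pi\,8^SD^{-\rho}$.

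*Proof:* This is the usual double sampling argument with a large second sample. Draw an $S\times D$ array whose $a$th row consists of independent copies of $\omega_a$. Obtain $\omega_a$ by selecting a uniformly random position in that row.

Suppose that some $A$ contains $\rho$ selected elements, and choose $A$ as a function of the selected elements. The expected number of unselected positions with values in $A$ is at most $S$. So with conditional probability at least $1/2$, the set $A$ occupies at most $3S$ positions in all.

Now condition instead on the array. The family gives at most $\Pi$ sets of positions. A set of at most $3S$ positions has at most $8^S$ subsets of size $\rho$, and each subset is entirely selected with probability at most $D^{-\rho}$. Comparing the two estimates proves the lemma. $\square$

**Lemma 2.4:** Let $k\ge2$, let $\Gamma$ be a graph with $\nu\ge2^{24k}$ vertices, and put $s=\lfloor\nu^{1/(6k)}\rfloor$. In time $\nu^{O(1)}$ one can construct a table system of size $\nu^7$ and width $k^2$ that is Boolean if $\Gamma$ has a $k$-clique and $s$-dense otherwise.

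*Proof:* Choose a prime $q$ with $\nu^{1/k}\le q\le2\nu^{1/k}$. Since $s\ge16$, we have $5s^5\le q$. Identify the vertices with distinct vectors of $\mathbf F_q^k$.

There is one table $(P,i,j)$ for each subspace $P\subseteq\mathbf F_q^k$ of dimension one or two and each pair $1\le i<j\le k$. Its entries are indexed by the triples $(Y,z,z')$ in which $Y:P\to\mathbf F_q^k$ is linear, $z$ and $z'$ are adjacent vertices, and

$$Y(p)_i=z\cdot p,\qquad Y(p)_j=z'\cdot p\qquad\text{for all }p\in P. \tag{6}$$

Besides the equations on the sums of the tables, we impose the following.

- If a line $P'$ lies in a plane $P$, then table $(P',i,j)$ is the image of table $(P,i,j)$ under restriction of $Y$ to $P'$.
- For each line $P'$, the image of table $(P',i,j)$ under $(Y,z,z')\mapsto Y$ is the same for all $i<j$.

There is one test for each ordered pair $(p,p')$ of linearly independent vectors. It consists of the tables of the plane spanned by $p$ and $p'$. Since $q^k\le2^k\nu$, the numbers of entries, equations and tests are at most $4k^216^k\nu^6\le\nu^7$.

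Suppose that $z_1,\dots,z_k$ is a clique. In table $(P,i,j)$ give the value one to $(Y,z_i,z_j)$, where $Y(p)=(z_1\cdot p,\dots,z_k\cdot p)$, and give zero to the other entries. With $u_0=1$ this is a solution, so the system is Boolean.

Conversely, fix any solution. Call a plane *sparse* if its tables together have fewer than $s^2$ nonzero entries. Let $A(p)$ be the set of vertices occurring in the nonzero entries of the tables of the line $\langle p\rangle$. For a random test $(p,p')$ with plane $P$, consider three events.

1. $P$ is sparse, and two different maps $Y$ occurring in nonzero entries of its tables agree at $p$.
2. The same holds with $p'$ in place of $p$.
3. $|A(p')|<2s^2$, and $z\mapsto z\cdot p$ is not injective on $A(p')$.

Given $P$, each of $p,p'$ is uniform on its nonzero vectors. So each of the first two events has probability at most $s^4/(2q)$. Given $p'$, the vector $p$ is uniform outside $\langle p'\rangle$, and it is orthogonal to a given nonzero vector with probability at most $2/q$. So the third event has probability at most $4s^4/q$. The total is at most $5s^4/q\le1/s$.

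Suppose that more than a fraction $1/s$ of the tests have sparse planes. Then some test has a sparse plane $P$ and avoids all three events. Restriction to $\langle p\rangle$ is injective on the nonzero entries of each table of $P$, so nothing cancels in the image. The same holds for $\langle p'\rangle$. Hence $A(p)$ and $A(p')$ both equal the set of vertices occurring in the nonzero entries of the tables of $P$. This set has fewer than $2s^2$ elements, so $z\mapsto z\cdot p$ is injective on $A(p)$.

The tables of $\langle p\rangle$ have a common image under $(Y,z,z')\mapsto Y$, and its sum is $u_0\ne0$. Choose $Y$ at which this image is nonzero. Every table $(\langle p\rangle,i,j)$ then has a nonzero entry $(Y,z,z')$. By (6), $z=z_i$ and $z'=z_j$, where $z_l$ denotes the unique vertex of $A(p)$ with $z_l\cdot p=Y(p)_l$. Thus $z_1,\dots,z_k$ are pairwise adjacent. $\square$

A *projection game* is a bipartite graph with a set of labels for each side and, for each edge, a map from left labels to right labels. Its *value* is the largest fraction of edges whose maps are respected by one labeling of the vertices. The next lemma is essentially the reduction of [15].

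**Lemma 2.5:** From a projection game one can construct in polynomial time a table system of width one. It is Boolean if the value is one, and $s$-dense if the value is at most $s^{-3}$.

*Proof:* Give each vertex a table indexed by its labels. For each edge, require the right table to be the image of the left table, and make the left table a test. A labeling that respects all edges gives a solution with values in $\{0,1\}$.

Given any solution, label each vertex with the index of a uniformly random nonzero entry of its table. For each edge, some nonzero left entry is mapped to the chosen right label. If the left table has fewer than $s^2$ nonzero entries, the edge is therefore respected with probability above $s^{-2}$. If this applies to more than a fraction $1/s$ of the edges, the value exceeds $s^{-3}$. $\square$

## III. HARDNESS OF REDUCING THE NUMBER OF HIDDEN NEURONS

We first convert a table system into samples. The hardness results then follow from Lemmas 2.4 and 2.5.

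**Theorem 3.1:** Given an admissible $g$ and $0<\varepsilon<1/4$, there are an integer $C$ and a randomized algorithm with the following properties. Its input is a table system of size $L\ge C$ and width $h$, together with an integer $4\le s\le L$. In time polynomial in $L$ it outputs $N$ samples, where $L\le N\le L^C$, with integer inputs of dimension $n\le N^\varepsilon$ and targets in $\{0,1\}$. With probability at least $3/4$, the inputs are distinct and the following hold.

1) If the system is Boolean, then

$$K=C(h+1)^{\lceil C\log L/\log s\rceil} \tag{7}$$

neurons can learn the samples. They attain zero error if $g$ is piecewise polynomial.

2) If the system is $s$-dense, then every SLFN with at most $N^{1-\varepsilon}$ hidden neurons has error above $1/4-\varepsilon$.

*Proof:* Fix an integer $m$ with $\frac{(m-1)^2}{2m(2m+1)}>\frac14-\frac\varepsilon2$, and put

$$S=L^{\lceil2/\varepsilon\rceil},\qquad N=(2m+1)S,\qquad R=\lfloor N^{1-\varepsilon}\rfloor,\qquad r=\left\lceil\frac{6\log S}{\log s}\right\rceil.$$

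The input space has one coordinate for each entry. It also has a coordinate for $u_0$, with unit vector $\mathbf e_0$, and $r$ further coordinates, with unit vectors $\mathbf e_1,\dots,\mathbf e_r$. Throughout, $L$ is large in terms of $g$ and $\varepsilon$. Thus $r\le L$, $n\le3L\le N^\varepsilon$, and $W=R(n+2)=O(S^{1-\varepsilon/2})$.

The samples form $S$ clusters, indexed by $a$. All the random choices below are independent.

*Directions.* For each $a$ and each $l=1,\dots,r$, choose a uniformly random test and then a uniformly random subset of the entries in its tables. Let $\boldsymbol\chi_{al}$ be the indicator vector of this subset. Let $V_a$ consist of the $r$ vectors $\boldsymbol\chi_{al}-\mathbf e_l$ and the coefficient vectors of all the equations. These vectors have coordinates in $\{0,\pm1\}$.

*Positions.* Put

$$D=2^{S^5},\qquad G=(R+2)D,\qquad \lambda=\frac1{2DG},\qquad Q=2m^2R^2(4R/\lambda)^R,$$

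$$T=3QDG,\qquad \Lambda=48m^2(4Q)^{R+1}(n+1)!.$$

These numbers have $S^{O(1)}$ digits. For each $a$, let $\mathbf y_a=\sum_{\mathbf v\in V_a}\xi_{a,\mathbf v}\mathbf v$, with coefficients uniform in $\{1,\dots,G\}$. Choose $\tau_a$ uniformly in $\{1,\dots,T\}$ and $j_a$ uniformly in $\{Q+1,\dots,2Q\}$. Cluster $a$ has the $2m+1$ inputs

$$\mathbf x_a(j)=\Lambda\tau_a\mathbf y_a+j\,\mathbf e_0,\qquad j\in\{0,1,\dots,2m-1\}\cup\{j_a\}. \tag{8}$$

The target is one if $j$ is odd and $j<2m$, and zero otherwise.

The $\mathbf e_1$-coordinate in cluster $a$ is $-\Lambda\tau_a$ times one of the coefficients $\xi_{a,\mathbf v}$. So the inputs are distinct except with probability at most $S^2/G$.

***Case 1: The system is Boolean.*** Let $\mathbf u$ be a solution with values in $\{0,1\}$. For $\mathbf c\in\{0,\dots,h\}^r$ put $\mathbf w_{\mathbf c}=(\mathbf u,\mathbf c)$, so that $\mathbf w_{\mathbf c}\cdot\mathbf e_0=1$.

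For each $a$, exactly one of these vectors is orthogonal to $V_a$, namely the one with $c_l=\mathbf u\cdot\boldsymbol\chi_{al}$ for all $l$. For this vector, $\mathbf w_{\mathbf c}\cdot\mathbf x_a(j)=j$.

For any other $\mathbf c$, the integer $\mathbf w_{\mathbf c}\cdot\mathbf y_a$ vanishes with probability at most $1/G$. Except with probability $S(h+1)^r/G=o(1)$, none of these integers vanishes. Then $|\mathbf w_{\mathbf c}\cdot\mathbf x_a(j)|\ge\Lambda-2Q>2m$ for all such $\mathbf c$.

By (A2), choose $z_0$ with $\Delta^dg(z_0)\ne0$, and put $\psi(z)=\Delta^dg(z+z_0)/\Delta^dg(z_0)$. Then $\psi(0)=1$, and $\psi$ tends to zero at both infinities. The function

$$f_\mu(\mathbf x)=\sum_{\mathbf c}\sum_{l=0}^{m-1}\psi\big(\mu(\mathbf w_{\mathbf c}\cdot\mathbf x-2l-1)\big) \tag{9}$$

is an SLFN with $m(d+1)(h+1)^r\le K$ hidden neurons. As $\mu\to\infty$, it tends to the target at every input. If $g$ is piecewise polynomial, $\psi$ can be taken with bounded support, and the error is zero for large $\mu$.

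***Case 2: The system is $s$-dense.*** Say that an SLFN $f$ with $R$ neurons *resolves* cluster $a$ if

$$\sum_{l=0}^{m-1}\big(f(\mathbf x_a(2l+1))-f(\mathbf x_a(2l))\big)\ge1\quad\text{and}\quad|f(\mathbf x_a(j_a))|\le m. \tag{10}$$

Say that a neuron with weight vector $\mathbf w$ is *aligned* with cluster $a$ if

$$(n+1)!\,|\mathbf w\cdot\mathbf v|<|\mathbf w\cdot\mathbf e_0|\qquad\text{for all }\mathbf v\in V_a. \tag{11}$$

*Step 1: Except with probability $S^{-n}$ over the directions, every weight vector is aligned with fewer than $2n$ clusters.*

Call a set of clusters *compatible* if $\mathbf e_0$ is not in the span of their sets $V_a$. If $\mathbf e_0$ does lie in such a span, Cramer's rule expresses it through at most $n$ of the vectors, with coefficients at most $n!$ in absolute value. This is impossible if (11) holds for all the clusters in the set. So the clusters aligned with one $\mathbf w$ are compatible.

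A compatible set of $2n$ clusters contains $n$ clusters with the same span as the whole set. Fix $n$ clusters and condition on their directions. If they are compatible, fix a vector $\mathbf w'$ orthogonal to their span with $\mathbf w'\cdot\mathbf e_0\ne0$. Since the span contains the equations, deleting the last $r$ coordinates of $\mathbf w'$ leaves a solution $\mathbf u$.

For another cluster $a$, orthogonality to $\mathbf w'$ requires $\mathbf u\cdot\boldsymbol\chi_{al}=\mathbf w'\cdot\mathbf e_l$ for every $l$. With probability at least $1-1/s$, the test chosen for $\boldsymbol\chi_{al}$ contains at least $s^2$ nonzero entries of $\mathbf u$. By the Littlewood–Offord inequality of Erdős [25], a random subset sum of $M$ nonzero reals takes any given value with probability at most $\binom M{\lfloor M/2\rfloor}2^{-M}\le M^{-1/2}$. Hence $V_a$ is orthogonal to $\mathbf w'$ with probability at most

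$$(2/s)^r\le s^{-r/2}\le S^{-3}.$$

There are at most $S^n$ choices for the first $n$ clusters and at most $S^n$ for the other $n$. So a compatible set of $2n$ clusters exists with probability at most $S^{2n}S^{-3n}=S^{-n}$. From now on, fix directions for which none exists.

*Step 2: If $f$ is fixed and has no neuron aligned with cluster $a$, then it resolves that cluster with probability at most $1/D$.*

Consider a neuron with $\mathbf w_i\cdot\mathbf e_0\ne0$. Some $\mathbf v\in V_a$ satisfies $|\mathbf w_i\cdot\mathbf v|\ge|\mathbf w_i\cdot\mathbf e_0|/(n+1)!$. Given the other coefficients, at most one value of $\xi_{a,\mathbf v}$ makes $|\mathbf w_i\cdot\mathbf y_a|<|\mathbf w_i\cdot\mathbf v|/2$. Thus, except with probability $R/G$, all the numbers

$$\kappa_i=\frac{\mathbf w_i\cdot\mathbf e_0}{\Lambda\,\mathbf w_i\cdot\mathbf y_a}$$

are at most $2(n+1)!/\Lambda$ in absolute value. Here we set $\kappa_i=0$ when $\mathbf w_i\cdot\mathbf e_0=0$. Fix such a $\mathbf y_a$. Then $F(\tau,j)=f(\Lambda\tau\mathbf y_a+j\mathbf e_0)$ has the form (2), with $f_i(z)=\beta_ig(\Lambda(\mathbf w_i\cdot\mathbf y_a)z+b_i)$.

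As functions of $\tau$, the sum in (3) and each $F(\tau,j)$ are one-input SLFN's with at most $2mR$ neurons. Also $2^{C_g(2mR)^2}\le D$. Apply Lemma 2.1a to that sum minus one, and to $F(\tau,j)\pm m$ for each integer $j\in(Q,2Q]$. This divides the $\tau$-axis into at most $3QD$ intervals. On each interval $I$, the set $J_I$ of values of $j_a$ for which (10) holds does not depend on $\tau$.

Applying Lemma 2.1a in the variable $j$ shows that $J_I$ consists of at most $2D$ runs of consecutive integers. If $|J_I|>Q/G$, one run has at least $\lambda Q$ elements. Lemma 2.2 then shows that $I$ contains no interval of length one, so it contains at most one integer.

Hence $\tau_a$ falls in an interval with $|J_I|>Q/G$ with probability at most $3QD/T=1/G$. In any other interval, $j_a\in J_I$ with probability at most $1/G$. The total probability is at most $(R+2)/G=1/D$.

*Step 3: With probability $1-o(1)$, every $f$ resolves at most $4W$ clusters.*

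Let $\omega_a$ consist of $a$, the coefficients $\xi_{a,\mathbf v}$, and the numbers $\tau_a$ and $j_a$. For each $f$, let $A_f$ be the set of possible values of $\omega_1,\dots,\omega_S$ for which (10) holds although no neuron of $f$ is aligned with the cluster. By Step 2, $\Pr(\omega_a\in A_f)\le1/D$.

There are at most $2^S$ possible sets of aligned clusters, and (10) consists of three inequalities. By Lemma 2.1b, we may take

$$\Pi=2^S\,2^{C_g(2mRW)^2}(3SD)^{2W}=2^{O(S^4)}D^{2W}$$

in Lemma 2.3. So the probability that some $A_f$ contains $2W+1$ of the $\omega_a$ is at most $2^{O(S^4)}/D=o(1)$. Outside this event, Step 1 shows that every $f$ resolves at most $2nR+2W\le4W$ clusters.

*Step 4: The error is large.*

Consider an unresolved cluster. If the second condition in (10) fails, one sample has squared error above $m^2$. If the first fails, a signed sum of $2m$ residuals exceeds $m-1$. By the Cauchy–Schwarz inequality, their squares then sum to at least $(m-1)^2/(2m)$. Thus every SLFN with $R$ neurons has error at least

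$$\left(1-\frac{4W}S\right)\frac{(m-1)^2}{2m(2m+1)}>\frac14-\varepsilon.$$

Smaller networks are included by setting output weights to zero. $\square$

**Theorem 3.2:** Assume the clique hypothesis. Let $g$ be admissible, let $0<\varepsilon<1/4$, and let $\Phi\ge1$ be computable. Given $K$ and $N$ distinct samples with integer inputs and targets in $\{0,1\}$, no randomized algorithm running in time $\Phi(K)\cdot(\text{input length})^{O(1)}$ can distinguish the following cases.

1) $K$ neurons can learn the samples, with zero error if $g$ is piecewise polynomial.

2) Every SLFN with at most $\Phi(K)N^{1-\varepsilon}$ hidden neurons has error above $1/4-\varepsilon$.

For $\Phi=1$, this remains true when $K=K(N)$ is any prescribed computable, nondecreasing and unbounded function.

*Proof:* Given a graph and $k\ge2$, add isolated vertices until $\nu\ge2^{24k}$. Apply Lemma 2.4, and then Theorem 3.1 with $\varepsilon/2$ in place of $\varepsilon$. Here $h=k^2$, $L=\nu^7$ and $s\ge\nu^{1/(12k)}$, so $\log L/\log s\le84k$. Thus (7) is at most

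$$K_k=C(k^2+1)^{84Ck},$$

which does not depend on $\nu$. Take $K=K_k$.

Since $N\ge\nu$, adding further isolated vertices at the start ensures that $N^{\varepsilon/2}\ge\Phi(K_k)$. Then $\Phi(K)N^{1-\varepsilon}\le N^{1-\varepsilon/2}$. With probability at least $3/4$, a graph with a $k$-clique gives the first case, and a graph without one gives the second.

The number of added vertices is bounded by a computable function of $k$. After this padding, the reduction takes time $\nu^{O(1)}$ with an exponent independent of $k$. A distinguishing algorithm would therefore contradict the clique hypothesis. For the last statement, add isolated vertices until $K(\nu)\ge K_k$. $\square$

**Theorem 3.3:** Let $g$ be admissible and $0<\varepsilon<1/4$. There is a constant $c$ such that, for $K=\lceil N^{c/\log\log N}\rceil$ and $\Phi=1$, distinguishing the two cases of Theorem 3.2 is NP-hard under randomized polynomial-time reductions.

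*Proof:* By the theorem of Moshkovitz and Raz [26], there is $\gamma>0$ for which the following problem is NP-hard. Given a projection game of description length $\ell$, with its labels and maps listed explicitly, distinguish value one from value at most $(\log\ell)^{-\gamma}$.

Apply Lemma 2.5 and Theorem 3.1 with $h=1$, $L=\ell^{O(1)}$ and $s=\lfloor(\log\ell)^{\gamma/3}\rfloor$. Then (7) is $2^{O(\log N/\log\log N)}$. $\square$

## IV. DISCUSSION

Theorems 3.2 and 3.3 apply to training algorithms as well as to decision procedures. Suppose that an algorithm returns an SLFN with rational weights, at most $N^{1-\varepsilon}$ hidden neurons and error at most $1/4-2\varepsilon$ whenever $K$ neurons can learn the samples. For the named activation functions of Section II-B, the error of such a network can be estimated in polynomial time. The algorithm would then distinguish the two cases. This covers growing, pruning, random hidden weights and gradient methods alike.

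The exponent $1-\varepsilon$ cannot be replaced by one for the activation functions of [1], since $N$ neurons always give zero error. Also, the samples (8) do not depend on $g$. The same samples are easy in Case 1 and hard in Case 2 for every admissible activation function, once $L$ is large enough for that function. Changing to another admissible function therefore does not help. Some regularity is necessary, as the Appendix shows.

The results have the following limits.

- They concern one hidden layer, a linear output neuron and squared error.
- The hard inputs have polynomially many digits and widely different scales. The proof does not apply to inputs of low precision.
- For smooth activation functions, the small network attains arbitrarily small error, and we do not claim zero error.
- Theorem 3.2 does not give a single fixed $K$ that defeats every polynomial-time algorithm.

On the last point, the projection games conjecture [27] would supply $s=L^\gamma$ for some $\gamma>0$ in Lemma 2.5. Formula (7) would then give a constant $K$ depending only on $g$ and $\varepsilon$. We leave open whether a constant $K$ can be obtained without that conjecture.

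## V. CONCLUSION

For every admissible activation function, and under the clique hypothesis, no efficient algorithm can distinguish samples that $K$ hidden neurons can learn from samples on which $N^{1-\varepsilon}$ hidden neurons do almost no better than a constant. This holds for any computable rate at which $K$ increases to infinity with $N$, and it requires no restriction on the weights. The upper bound of Huang and Babri can be very far from the optimum for given samples, but in the worst case its exponent cannot be improved efficiently.

## APPENDIX

Theorem 3.2 does not extend to every bounded nonlinear activation function with a limit at one infinity. The following example uses an idea of Maiorov and Pinkus [28].

*Example:* Concatenate all finite words over $\{0,1\}$ to form a sequence $g(1),g(2),\dots$. Let $g(x)=0$ for $x\le0$, and interpolate linearly between consecutive integers. This function is bounded and Lipschitz, and it has a limit at $-\infty$.

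Given distinct integer inputs with targets in $\{0,1\}$, choose an integer vector $\mathbf w$ for which the numbers $\mathbf w\cdot\mathbf x_j$ are distinct. Every finite word occurs in the sequence, so some integer $b$ satisfies $g(\mathbf w\cdot\mathbf x_j+b)=t_j$ for all $j$. One hidden neuron always suffices, and the second case of Theorem 3.2 never occurs.
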